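# Stability Analysis of Periodic AVB Traffic in TSN with Cyclic Dependencies under Frozen and Standard Credit Behavior

Claude

*Autonomous unpublished manuscript*

**Abstract**—In Time-Sensitive Networking (TSN), the credit of an Audio-Video-Bridging (AVB) class keeps growing during the guard band that precedes a gate closing. Freezing it there is a common modeling assumption and has been proposed as a change to the standard. This paper asks whether that choice can decide if latencies are bounded at all when routes have cyclic dependencies. We consider unicast flows that are periodic up to bounded jitter, and ports whose credits do not overflow. Let $h$ bound the number of congestible ports on a route, and let $\varepsilon$ bound the ratio of guard band time to the remaining open time. With frozen credit, we prove that latencies are bounded in every topology if the guaranteed rate of each port exceeds $(1+\varepsilon)^h$ times its load. Conversely, for every multiple $h>100$ of five and every $\varepsilon\le c/h^2$, with $c$ an absolute constant, we construct a network in which each guaranteed rate is at least $1+(h/100-1)\varepsilon$ times the load, yet Best-Effort traffic drives the AVB latency to infinity. The same network has bounded latency with the standard behavior. In this range, the spare bandwidth that freezing requires is therefore of order $\varepsilon h$.

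## I. Introduction

TSN extends Ethernet with schedulers for real-time traffic [1]. In a common architecture, a Gate Control List (GCL) reserves windows for Scheduled Traffic (ST). The remaining time is shared by Best-Effort (BE) traffic and by several AVB classes, each with a Credit-Based Shaper (CBS). A frame may not start unless it can finish before its gate closes, which creates a guard band (GB) before each ST window.

Under the standard, the credit of a waiting class increases during the GB. Daigmorte and Boyer [2] found this unfair and argued for freezing it. Zhao et al. [3] derived credit bounds, service curves and shaping curves for both behaviors and any number of classes. In their test case, freezing raises the latency bounds of one class and lowers those of another. Simulations in [4] show larger backlogs with frozen credit. These works compare finite delays, and the analysis of [3] proceeds port by port along the routes.

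The two behaviors also differ in structure. With the standard behavior, the service curve and the shaping curve of [3] have the same long-term rate. With frozen credit they do not, and other traffic can move the actual rate between the two. This looks harmless, since the class only ever receives more than it is guaranteed. We ask whether it is harmless when the routes have cyclic dependencies.

Each AVB class forms a FIFO network. For sources constrained only from above, Charny and Le Boudec [5] proved bounded delay in every topology when the utilization is below $1/(h-1)$. Andrews [6] showed that no constant utilization suffices. Fixed-point methods [7], [8] give better conditions for a given topology, but do not use the fact that a periodic talker never pauses. For constant-rate sources and constant-rate servers, Bramson [9] proved by an entropy argument that the FIFO fluid model is stable at every load below one. His theorem does not cover varying service rates. Instability is known for widely different service times [10], and has been studied for widely varying capacities with adversarial injections [11]. In our setting the sources are periodic and the rate variation may be arbitrarily small.

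The contributions of this paper are the following.

- For periodic unicast talkers, we prove bounded latency in every topology when port rates vary by a factor of at most $\gamma$ and the utilization is below $\gamma^{-h}$ (Theorem 1). The entropy is Bramson's, and the case $\gamma=1$ is essentially his theorem. Fluid limits are a standard tool [12], [13]. The new step compares the entropy produced by rate variations with the entropy needed to keep ports busy.
- We prove that freezing can make the latency of strictly periodic flows diverge, starting from an empty network with no overloaded port (Theorem 2). For long routes and $\varepsilon=O(h^{-2})$, this matches the margin of Theorem 1 up to a constant factor. We know of no earlier example in which the GB credit rule decides stability while every port is underloaded under both rules.

Sect. II gives the system model, Sect. III describes the output port, and Sect. IV recalls the Network Calculus notions used. Sect. V contains the theorems and proofs. Sect. VI evaluates the stability condition, and Sect. VII concludes.

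## II. System Model

We fix one AVB class. The traffic of the other classes is arbitrary, subject to maximum frame sizes. There are finitely many output ports $j$ and unicast flows $f$. Each flow has a fixed route that visits no port twice, but the routes together may form cycles. Buffers are unlimited and initially empty. Technical latencies are bounded and preserve frame order. Times and frame lengths are real numbers.

Let $A_{j,f}(t)$ and $D_{j,f}(t)$ count the bits of the frames of $f$ that have been enqueued at $j$, respectively fully transmitted by $j$, up to time $t$. Their sums over $f$ are $A_j$ and $D_j$, and $Q_j=A_j-D_j$ is the backlog. Each port serves the class in FIFO order.

Talkers are *periodic up to bounded jitter*: at the first port $j$ of flow $f$,
$$|A_{j,f}(t)-\rho_f t|\le\sigma_f\qquad(t\ge0),\tag{1}$$
where $\rho_f>0$. The *load* $\rho_j$ of port $j$ is the sum of the rates $\rho_f$ of the flows that cross it. The network has *bounded latency* if one finite number bounds the end-to-end delay of all frames of the class in all executions.

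## III. TSN/GCL+CBS Output Port

We use the non-preemptive port of [3], with link rate $C$. AVB and BE gates are closed exactly during ST windows. An AVB frame is eligible if it heads its queue, its credit is non-negative, and it can finish no later than the next gate closing. Eligible AVB frames have priority over BE frames.

The credit is constant while the gate is closed. While the gate is open, it changes at rate $idSl-C$ when the class transmits. Otherwise it rises at rate $idSl$ if a frame is waiting or the credit is negative. A positive credit is reset to zero when the backlog vanishes. This is the *standard* behavior.

With the *frozen* behavior, the credit is also held constant while the link is idle and the head frame cannot finish before the gate closes. Variants differ on whether a negative credit is held, and on whether the credit is held while another class transmits in the GB. Our proofs apply to all of these.

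Let $p_j$ be the GCL period and $L_j$ the open time per period. Let $L_j^{GB}<L_j$ be the total GB time per period, each GB lasting at most one maximum AVB frame time. The *GB ratio* of the port is
$$\varepsilon_j=L_j^{GB}/(L_j-L_j^{GB}).$$

We assume that the credit of the class stays in a fixed interval $[c^{min},c^{max}]$. Such bounds are the subject of [3, Theorems 2 and 3]. For the network of Theorem 2 we verify the assumption directly.

## IV. Network Calculus Background

We need affine strict service curves and shaping curves [14]. Port $j$ has *guaranteed rate* $R_j>0$ and *shaping rate* $\hat R_j\ge R_j$ if, for some constant $b$,
$$D_j(t)-D_j(s)\ge R_j(t-s)-b\quad\text{whenever }Q_j>0\text{ on }(s,t),\tag{2}$$
$$D_j(t)-D_j(s)\le \hat R_j(t-s)+b\quad\text{for all }s\le t.\tag{3}$$
By (2) and FIFO order, a bounded backlog implies a bounded delay.

Add up the shaping rates of the ports that feed $j$ and the rates of the flows that start at $j$. We call $j$ *congestible* if this sum exceeds $R_j$. Any other port has an affine arrival curve of rate at most $R_j$, so its backlog and delay are bounded whatever happens elsewhere.

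## V. Worst-case Analysis for AVB Traffic

### A. Service and Shaping Rates

**Lemma 1.** *Under both behaviors, (3) holds with $\hat R_j=idSl_j\,L_j/p_j$. Inequality (2) holds with $R_j=\hat R_j$ under the standard behavior, and with $R_j=\hat R_j/(1+\varepsilon_j)$ under the frozen behavior.*

*Proof:* This is the credit balance used in [3]. Let $\Theta(s,t)$ be the time in $[s,t]$ during which the class transmits or its credit rises. The change of credit equals $idSl\cdot\Theta$, minus the bits sent, minus the credit lost in resets. There are no resets during a backlog. Put $b_0=c^{max}-c^{min}+l^{max}$, where $l^{max}$ is the largest frame size. Then
$$D_j(t)-D_j(s)\ \begin{cases}\le idSl\cdot\Theta(s,t)+b_0&\text{always,}\\ \ge idSl\cdot\Theta(s,t)-b_0&\text{during a backlog.}\end{cases}\tag{4}$$
The time $\Theta$ never exceeds the open time. During a backlog it equals the open time minus the frozen time, and freezing is confined to the GBs. The claim follows from the periodicity of the GCL. ∎

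### B. Bounded Latency in Arbitrary Topologies

**Theorem 1.** *Assume (1)–(3). Suppose that each route contains at most $h$ congestible ports, and that each congestible port satisfies $\hat R_j\le\gamma R_j$ and $R_j\ge\kappa\rho_j$. If*
$$\kappa>\gamma^h,$$
*then the network has bounded latency. In particular, for the ports of Sect. III it suffices that every congestible port satisfies*

*(i) $R_j>\rho_j$, under the standard behavior;*

*(ii) $R_j>(1+\varepsilon)^h\rho_j$, under the frozen behavior, where $\varepsilon=\max_j\varepsilon_j$.*

*Proof:* We treat ports that are not congestible as bounded delays. From now on $j$ ranges over the congestible ports, and $Q=\sum_jQ_j$. Suppose that $Q$ is unbounded.

*Step 1: fluid limit.* For each $n$, choose an execution in which $Q$ reaches $n$, and let $t_n$ be the first time with $Q\ge n$. By (1) and (3), all counting functions have increments $O(t-s+1)$ on $[s,t]$. Hence $Q\le n+O(1)$ up to time $t_n$.

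Let $\Psi_{j,f}(x)$ be the number of bits of $f$ among the first $x$ bits enqueued at $j$. These functions are non-decreasing and sum to $x$. Rescale $A_{j,f}$ to $(A_{j,f}(t_n+nt)-\rho_ft_n)/n$, and $D_{j,f}$ likewise. Rescale $\Psi_{j,f}$ to $(\Psi_{j,f}(\rho_jt_n+nx)-\rho_ft_n)/n$.

By the Arzelà–Ascoli argument, along a subsequence $t_n/n\to\tau\in(0,\infty]$ and the rescaled functions converge locally uniformly to non-decreasing Lipschitz functions. We keep the same names for the limits. For $-\tau<t\le0$ they satisfy:

- **(F1)** $A_{j,f}=\Psi_{j,f}\circ A_j$ and $D_{j,f}=\Psi_{j,f}\circ D_j$, by FIFO order.
- **(F2)** $D_j'\le\gamma R_j$ almost everywhere (a.e.), and $D_j'\ge R_j$ a.e. on $\{Q_j>0\}$.
- **(F3)** Flow $f$ enters its first port at the constant rate $\rho_f$. Its departures from one port are its arrivals at the next.
- **(F4)** $Q\le1$ and $Q(0)=1$. If $\tau<\infty$, then $Q(t)\to0$ as $t\downarrow-\tau$.

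We show that no such functions exist. Fix $s\in(-\tau,0)$. Below, $K$ denotes constants that do not depend on $s$.

*Step 2: rates seen by a bit.* Extend each port separately to $t>0$ by stopping its arrivals and draining it at rate $R_j$. Let $u(x)$ and $v(x)$ be the first times after $s$ at which $A_j$ and $D_j$ reach the level $x$. Put
$$a(x)=A_j'(u(x)),\qquad d(x)=D_j'(v(x)),\qquad n_f(x)=\Psi_{j,f}'(x).$$
Here $u$ and $a$ are defined on $I_j=(A_j(s),A_j(0))$, while $v$ and $d$ are defined on $(D_j(s),A_j(0))$.

A Lipschitz function maps the set where its derivative is zero or undefined to a null set. So for a.e. $x$, the rates $a$ and $d$ are positive, $u'=1/a$ and $v'=1/d$. On $I_j$ define
$$y=\ln(d/a),\qquad S_j=\{x\in I_j:u(x)<v(x)\}.$$
The set $S_j$ consists of the bits that wait. Outside $S_j$ we have $u=v$, so $y=0$ a.e. For $x\in S_j$ the backlog is positive on $(u(x),v(x))$, so (F2) gives
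$$R_j\le d\le\gamma R_j\quad\text{a.e. on }S_j.\tag{5}$$
Write $\int_S$ for $\sum_j\int_{S_j}dx$. Let $M=\sum_j|S_j|$, and let $y^+,y^-$ be the positive and negative parts of $y$.

*Step 3: time balance.* Let $T_j$ be the amount of time in $[s,0]$ with $Q_j>0$. A waiting bit arrives at such a time, so $\int_{S_j}dx/a\le T_j$.

After time $s$, the extended port is backlogged for a total time $T_j+Q_j(0)/R_j$. It spends at most $Q_j(s)/R_j$ of this time on the bits present at $s$, and the rest on bits of $S_j$. Hence
$$\int_{S_j}\frac{R_j}{d}\,dx\ge R_jT_j+Q_j(0)-Q_j(s).\tag{6}$$
Subtracting gives $\int_{S_j}(R_j/d)(e^y-1)\,dx\le Q_j(s)-Q_j(0)$. By (5), $1/\gamma\le R_j/d\le1$, so
$$\frac1\gamma\int_S\big(e^{y^+}-1\big)\le\int_S\big(1-e^{-y^-}\big)+Q(s)-1.\tag{7}$$
In particular $y^+$ is integrable. So is $y^-$, by (5) and because $a$ is bounded.

*Step 4: entropy balance.* For a counting function $Y$ of flow $f$, let
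$$Z(Y)=\int_s^0Y'\ln(Y'/\rho_f)\,dt .$$
By (F1) and a change of variables,
$$Z(A_{j,f})=\int_{I_j}n_f\ln\frac{n_fa}{\rho_f}\,dx,\qquad Z(D_{j,f})=\int_{D_j(s)}^{D_j(0)}n_f\ln\frac{n_fd}{\rho_f}\,dx.\tag{8}$$
Put $k=\sum_fn_f\ln(n_fd/\rho_f)$. Since $\sum_fn_f=1$, the log-sum inequality and (F2) give
$$\ln(d/\rho_j)\le k\le K.\tag{9}$$
The integral of $k$ over $(D_j(s),D_j(0))$ equals its integral over $(D_j(s),A_j(s))$, plus its integral over $I_j$, minus its integral over $(D_j(0),A_j(0))$. On the last interval $d=R_j>\rho_j$, so $k\ge0$ there. Therefore
$$\sum_fZ(D_{j,f})\le KQ_j(s)+\sum_fZ(A_{j,f})+\int_{S_j}y\,dx .$$
Sum over $j$. By (F3), the terms between consecutive ports cancel and the sources have $Z=0$. Only the functions $Y_f$ that count the flows leaving the network remain. Since $r\ln(r/\rho)\ge r-\rho$,
$$\sum_fZ(Y_f)\ge\sum_f\int_s^0(Y_f'-\rho_f)\,dt=Q(s)-1\ge-1 .$$
We obtain
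$$\int_Sy^-\le\int_Sy^++1+KQ(s).\tag{10}$$

*Step 5: waiting requires acceleration.* Define $Z^+$ like $Z$, with $\ln^+$ in place of $\ln$. The analogue of (8) holds. Let
$$V_{j,f}=\int_{I_j}n_f\ln^+(n_fd/\rho_f)\,dx .$$
Then
$$V_{j,f}\le Z^+(A_{j,f})+\int_{S_j}n_fy^+dx,\qquad Z^+(D_{j,f})\le V_{j,f}+KQ_j(s).$$
The sources have $Z^+=0$. By induction along the route of $f$, each $V_{j,f}$ is at most $KQ(s)$ plus the sum of $\int_{S_i}n_fy^+dx$ over the ports $i$ of that route. Each route has at most $h$ ports, so
$$\sum_{j,f}V_{j,f}\le h\int_Sy^++KQ(s).$$
On the other hand, (5) and (9) give $k\ge\ln\kappa$ on $S_j$, and $\int_Sk\le\sum_{j,f}V_{j,f}$. Thus
$$M\ln\kappa\le h\int_Sy^++KQ(s).\tag{11}$$

*Step 6: contradiction.* By (5) and (6),
$$M\ge\sum_jR_jT_j+1-Q(s).$$
We can choose $s$ so that $\eta=Q(s)/M$ is arbitrarily small. This is immediate if $\inf Q=0$. Otherwise $\tau=\infty$ by (F4), and some port is backlogged at every time. Then $M\to\infty$ as $s\to-\infty$, while $Q(s)\le1$.

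Let $z=M^{-1}\int_Sy^+$. Divide (7) by $M$, apply Jensen's inequality on each side, and use (10):
$$\frac{e^z-1}{\gamma}\le1-e^{-z-1/M-K\eta}+\eta-\frac1M\le1-e^{-z}+(K+1)\eta .$$
The last inequality holds because $1-e^{-x}$ is 1-Lipschitz for $x\ge0$. Rearranging,
$$(1-e^{-z})\left(e^z/\gamma-1\right)\le(K+1)\eta .$$
By (11), $z\ge(\ln\kappa-K\eta)/h$. Since $(\ln\kappa)/h>\ln\gamma\ge0$, the left side stays above a positive constant as $\eta\to0$. This is a contradiction, so $Q$ is bounded. Statements (i) and (ii) follow from Lemma 1. ∎

### C. Unbounded Latency with Frozen Credit

The guaranteed rate $R_j$ already accounts for the time lost in GBs. The next theorem shows that a further margin, growing with $h$, is needed.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $h>100$ be a multiple of 5, and let $0<\varepsilon\le c/h^2$. Then there is a network with one AVB class, strictly periodic talkers and equal AVB frame sizes, such that:*

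*(i) Each route has $O(h)$ ports, of which at most $h$ are congestible. All GB ratios are at most $\varepsilon$.*

*(ii) The guaranteed rates under the frozen behavior satisfy $R_j\ge\big(1+(h/100-1)\varepsilon\big)\rho_j$ at every port.*

*(iii) Under the frozen behavior, some BE traffic makes the AVB delays grow linearly with time, while all credits stay bounded.*

*(iv) Under the standard behavior, the network has bounded latency for all BE traffic.*

*BE frames are at most four times as long as AVB frames.*

We first show that BE traffic can steer the output of one port. We then define the network and a planned schedule with growing delays, and finally realize that schedule.

Take $C=1$, AVB frames of length 1, and $idSl=1/2$. Put $w=1+1/\varepsilon$. The gate of a *main port* is alternately open for time $w$ and closed for time 1, so its GB ratio is $\varepsilon$. Define
$$\hat R=\frac{w}{2(w+1)},\qquad R=\hat R\Big(1-\frac1w\Big),\qquad R^{slow}=\hat R\Big(1-\frac3{4w}\Big).$$
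The first two are its shaping and guaranteed rates under the frozen behavior. From here on, $O(\cdot)$ hides only absolute constants.

### D. Steering a Port with BE Frames

**Lemma 2.** *Consider a main port with frozen credit, $w\ge10$, and AVB arrivals $A$. Let $F$ be Lipschitz, with $F(0)=0$, $0\le F'\le\hat R$ and $A\ge F-10$. Let $\Omega\subset(0,\infty)$ be an open set such that $F'\ge R^{slow}$ a.e. on $\Omega$ and $A\le F+1$ outside $\Omega$. Then some BE traffic makes the departures satisfy $|D-F|\le c_1$ at all times, where $c_1$ is an absolute integer constant. The credit stays in $[-\frac12,2]$.*

*Proof:* Call an open window *slow* if $D\ge F$ when it opens, and *fast* otherwise. Let $T$ be its closing time. We offer one BE frame, at an instant of $[T-4,T-2]$ when the link is idle and no AVB frame is eligible. Its length is chosen so that it ends at $T-1$ in a fast window and at $T-\frac34$ in a slow window.

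Such an instant exists. Assume inductively that the credit is at most 2 when the window opens. Within time 4 it is non-positive, and it remains so until the BE frame is offered. Each AVB transmission that starts in between begins at credit 0, lasts one time unit, and is followed by one unit with negative credit. This provides the instant. The credit can then gain at most 2 before $T$, which completes the induction. The lower bound $-\frac12$ is immediate.

The BE frame starts by time $T-2$, so the credit is non-negative at $T-1$. This has two consequences.

- In a fast window, a frame waiting at $T-1$ is sent during $[T-1,T]$. If the port is backlogged throughout the window, the credit is never frozen.
- In a slow window, the class does not transmit during $(T-\frac34,T)$. Its credit is then frozen or stays at zero, so this interval does not count in $\Theta$.

Now fix $t$. For the upper bound, let $s\le t$ be the last time that lies outside $\Omega$ or opens a fast window. Then $D(s)\le F(s)+1$. Moreover $(s,t]\subset\Omega$, and every window that opens in $(s,t]$ is slow. By (4),
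$$D(t)-D(s)\le R^{slow}(t-s)+O(1)\le F(t)-F(s)+O(1).$$

For the lower bound, let $s$ be the supremum of the times up to $t$ at which the backlog is zero or a slow window opens. Then $D(s)\ge F(s)-10$. The port is backlogged on $(s,t]$, and every window that opens there is fast. By (4),
$$D(t)-D(s)\ge\hat R(t-s)-O(1)\ge F(t)-F(s)-O(1).$$
The error terms do not depend on $w$, because each estimate of $\Theta$ removes at most two time units per GCL period. ∎

### E. The Network and the Planned Schedule

Let $h=5m$ and $E=60(c_1+10)$. There are $h$ main ports $(g,i)$, with group $g\in\mathbb Z_5$ and index $1\le i\le m$.

We use ten *orders* of these ports, one for each $q\in\mathbb Z_5$ and $e\in\{1,2\}$. Order $(q,e)$ visits the groups $q,q+e,\dots,q+4e$. Within a group, it visits the ports by increasing index if $e=1$ and by decreasing index if $e=2$.

For $g-g'\equiv1,2,3,4$, group $g'$ precedes group $g$ in $6,7,3,4$ of the orders, respectively. So for any two distinct ports, in groups $g'$ and $g$, the first precedes the second in a fraction
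$$\tfrac12+\chi(g-g')\tag{12}$$
of the orders, where $\chi$ is 5-periodic and $\chi(k)=k/10$ for $|k|\le2$.

Set
$$\mu=\frac1{4wm},\qquad t_0=\frac1\mu,\qquad\rho=\frac{\hat R}{1+\mu m^2/5+\mu m}.$$
The quantity $\mu m^3=m^2/(4w)$ is as small as we wish if $c$ is small. In particular $\frac13\le\rho\le\frac12$.

For each order, frames are released at the times $t_0+10k/\rho$, $k\ge1$. They are assigned in rotation to $E$ flows, each of which is thus strictly periodic. These flows visit all main ports in that order, so every main port has load $\rho$.

Before each main port, each flow crosses a private chain of $2E$ *relay ports*. The first chain begins with the talker's own port, and one final relay port leads to the listener. Relay ports have $idSl=1/2$ and no ST windows. Technical latencies are zero.

The planned delays form a wave that circles the five groups and grows. Let $B$ be the quadratic B-spline,
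$$B(\theta)=\begin{cases}\frac34-\theta^2,&|\theta|\le\frac12,\\[2pt] \frac12\left(\frac32-|\theta|\right)^2,&\frac12\le|\theta|\le\frac32,\\[2pt] 0,&\text{otherwise.}\end{cases}$$
Put $B_g(\theta)=\sum_{k\equiv g\ (\mathrm{mod}\ 5)}B(\theta-k)$, so that $\sum_gB_g=1$. Define
$$W_g(t)=\mu t\,B_g(2m\ln t).$$
This function is continuously differentiable, and
$$0\le W_g\le\tfrac34\mu t,\qquad|W_g'|\le3\mu m,\qquad|W_g''|\le10\mu m^2/t\ \text{ a.e.}\tag{13}$$

The *plan* is defined for every real release time $x\ge t_0$. The frame reaches its first main port at $x+3E$. If it reaches a main port of group $g$ at time $t$, it leaves at $t+W_g(t)$, and it reaches the next main port $3E$ later. By (13), all planned times increase with $x$, and the plan respects FIFO order.

Fix a main port $j$ of group $g$. For each order $r$, let $X_r(t)$ be the release time whose planned departure from $j$ is $t$. Before the planned departure of $x=t_0$, set $X_r(t)=t_0$. Let
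$$F_j(t)=\frac\rho{10}\sum_r\big(X_r(t)-t_0\big).$$
The number of frames planned to leave $j$ by time $t$ lies in $[F_j(t)-10,\,F_j(t)]$.

**Lemma 3.** *If $c$ is small enough, then $F_j(t)>0$ for $t>2t_0$, and a.e.:*

*(a) $F_j'\le\hat R$;*

*(b) $F_j'\ge R^{slow}$ wherever $W_g>2$;*

*(c) $\frac12\le X_r'\le2$ wherever $X_r>t_0$, and hence $F_j'\ge\frac1{60}$ wherever $F_j>0$.*

*Proof:* Consider a release time $x\ge t_0$ of order $r$, with planned departure $t$ from $j$. Let $i$ range over the main ports of this order up to and including $j$. Write $g_i$ for their groups and $t_i$ for the planned arrival times. Since $\mu t\ge1$,
$$0\le t-t_i\le t-x\le h(\mu t+3E)=O(m\mu t).\tag{14}$$
This is at most $t/2$. Taking $x=t_0$ shows that all $X_r(t)>t_0$ for $t>2t_0$. By the chain rule, (13) and (14),
$$X_r'(t)=\prod_i\big(1+W_{g_i}'(t_i)\big)^{-1}=1-\sum_iW_{g_i}'(t)+O(\mu^2m^4).\tag{15}$$
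The error term is at most $\mu m/5$ in absolute value if $c$ is small. The sum is $O(\mu m^2)$, which proves (c).

Let $U(t)$ be the average of $\sum_iW_{g_i}(t)$ over the ten orders. Put $\theta=2m\ln t$. By (12),
$$U(t)=\mu t\Big[\frac m2+\frac{B_g(\theta)}2+mG(\theta)\Big],\qquad G(\theta)=\sum_{k\in\mathbb Z}\chi(g-k)B(\theta-k).$$
With $\Lambda(x)=(1-|x|)^+$, we have $B'(\theta)=\Lambda(\theta+\frac12)-\Lambda(\theta-\frac12)$. Also $\chi(k-1)-\chi(k)=-\frac1{10}$, except for $k\equiv-2$, where it equals $\frac4{10}$. The integer translates of $\Lambda$ sum to 1, so summation by parts gives
$$G'(\theta)=-\frac1{10}+\frac12\sum_{k\equiv g+2}\Lambda\big(\theta-k-\tfrac12\big).$$
The last sum vanishes wherever $B_g>0$. Thus $G'\ge-\frac1{10}$ everywhere, with equality wherever $B_g>0$. Differentiating $U$,
$$U'=2\mu m^2G'+\mu\xi,\qquad\xi=\frac m2+\frac{B_g}2+mG+mB_g'.$$
Since $|G|\le\frac15$, $|B_g'|\le1$ and $m>20$, we have $-0.7m\le\xi\le1.8m$.

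Now average (15) over the orders. An order that has not yet started contributes zero in place of a positive term, so at all times
$$F_j'\le\rho\big(1+\mu m^2/5+0.9\,\mu m\big)\le\hat R.$$
If $W_g(t)>2$, then $t>2t_0$ and $B_g>0$. All orders have started, and
$$F_j'\ge\rho\big(1+\mu m^2/5-2\mu m\big)=\hat R-3\mu m\rho\ge\hat R(1-3\mu m)=R^{slow}.\qquad∎$$

### F. Realizing the Schedule

*Proof of Theorem 2:* (i) A relay port has guaranteed rate $\frac12$. It is fed by a single port or talker of rate at most $\frac12$, so it is not congestible. Each route has $h(2E+1)+1$ ports.

(ii) Let $\beta=h/100+\frac14$. At a main port,
$$\frac R\rho=\Big(1-\frac1w\Big)\Big(1+\frac\beta w\Big)\ge1+\frac{\beta-5/4}{w-1}=1+\Big(\frac h{100}-1\Big)\varepsilon .$$
The inequality holds once $w\ge12\beta$. Relay ports have a larger guaranteed rate and a smaller load.

(iii) Suppose that frames reach a main port $j$ of group $g$ at their planned times. Then $A_j(t)$ is the number of planned departures up to time $t+W_g(t)$. Since $F_j'\le\frac12$,
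$$F_j-10\le A_j\le F_j+W_g/2.\tag{16}$$
By Lemma 3, Lemma 2 applies with $\Omega=\{W_g>2\}$. It provides BE traffic for which $|D_j-F_j|\le c_1$.

If $F_j(t)=0$, then $t\le2t_0$, so (13) and (16) give $A_j(t)\le\frac34$. Hence $F_j$ is positive from the first arrival onwards. At the planned departure of the $k$th frame, $F_j$ is within 10 of $k$. At its actual departure, $F_j$ is within $c_1$ of $k$. By Lemma 3(c), each frame therefore leaves with an error $\zeta\in[-E,E]$ relative to the plan.

The next relay chain removes this error. Each of its $2E$ ports holds the frame for time $\lambda=(E-\zeta)/(2E)\in[0,1]$ and then transmits it in time 1. The chain takes time $3E-\zeta$ in total, so the frame reaches the next main port exactly as planned. For the first chain of a route, take $\zeta=0$.

To hold a frame for time $\lambda>0$, we start a BE frame of length 2 at time $2-\lambda$ before its arrival. By Lemma 3(c), consecutive frames of one flow are planned at least $10E$ apart. So these operations do not interfere with each other, and each frame finds zero credit at each relay port.

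We have now specified BE arrivals and a schedule that obeys the rules of every port, with the output of each port matching the input of the next. This is an execution of the network, and all its credits lie in $[-\frac12,2]$.

Consider a frame planned to leave its last main port at time $t$. By (13) and (14), its total planned delay at main ports is
$$\sum_iW_{g_i}(t_i)=m\sum_gW_g(t)+O(\mu^2m^3t)\ge\frac{m\mu t}2=\frac t{8w}.$$
Its actual end-to-end delay is therefore at least $t/(8w)-E$.

(iv) Under the standard behavior, consider an interval on which the credit of a port is positive. Apart from one initial BE frame, the class transmits during all the open time of this interval, except possibly in the last time unit of each window. As $idSl=\frac12$ and $w\ge10$, the credit stays in $[-\frac12,3]$. So Lemma 1 applies, and every main port has guaranteed rate $\hat R>\rho$. Theorem 1(i) gives bounded latency. ∎

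## VI. Numerical Results

Table I evaluates the condition of Theorem 1 for frames of 1542 bytes on the wire and open windows of equal length. Each entry is a utilization $\rho_j/R_j$, rounded down, below which latency is bounded in every topology. The last row is the condition of [5] for unrestricted fan-in. That condition also covers talkers that pause, and it is the better of the two when $\varepsilon h$ is large enough.

**Table I. Utilization that guarantees bounded latency**

| Case | $\varepsilon$ | $h=3$ | $h=7$ | $h=15$ |
|---|---|---|---|---|
| Standard behavior | any | 100% | 100% | 100% |
| Frozen, 1 Gb/s, 900 µs windows | 0.014 | 95% | 90% | 81% |
| Frozen, 1 Gb/s, 200 µs windows | 0.066 | 82% | 64% | 38% |
| Frozen, 100 Mb/s, 900 µs windows | 0.159 | 64% | 35% | 10% |
| $1/(h-1)$, from [5] | – | 50% | 16% | 7% |

## VII. Conclusion

The credit rule during guard bands can decide whether periodic AVB traffic has bounded latency. For unicast flows and non-overflowing credits, the standard behavior only requires each port to be underloaded. With frozen credit, a relative margin above $(1+\varepsilon)^h-1$ always suffices, while a margin of $(h/100-1)\varepsilon$ can fail in the range of Theorem 2. The cause is that the frozen time depends on the traffic, which lets BE frames modulate the rate of the AVB class.

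Theorem 1 proves that a finite latency bound exists but does not compute it. The network of Theorem 2 has long routes and precisely timed BE traffic, so it limits what can be guaranteed and says little about typical behavior. We leave open the best constant between $1/100$ and $1$, and the order of the necessary margin when $\varepsilon$ is much larger than $h^{-2}$.
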